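\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phis}{\varphi_s}
\newcommand{\phid}{\varphi_d}
\newcommand{\phie}{\varphi_e}
\newcommand{\phic}{\varphi_c}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\supp}{supp}

\title{Undecidability of the exclusion postulate, and of the growth of
integrated information, on rings of identical cells}
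\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated information theory asks two things of a system: whether it is a
complex, and how large its integrated information $\Phi$ is. Mayeux recently
treated both questions, at infinitely many sizes, for one rule on a cycle. We
prove that neither has a general solution. We work in IIT~4.0, at a fixed grain
and in the all-ones state, with rings of $N$ identical cells. A cell is a finite
set of binary units with rational transition probabilities, and it reads only
itself and its two neighbours. First, it is undecidable from the rule whether the
ring is a complex for every $N\ge3$. Second, fix a rational $0<\delta<1$ and let
$n$ be the number of units. There is one wiring, and a computable list of rules
on it whose rings are all complexes, such that each rule satisfies
\[
  \Phi\le\delta n\ \text{ for all }N\ge3
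  \qquad\text{or}\qquad
  \Phi\ge 2^{2^{(1-\delta)n}}\ \text{ for all large }N,
\]
and it is undecidable which. The universal ceiling is $O(n^2\,2^{2^n})$. Third,
for a single complex of bounded degree, not necessarily a ring, telling these
two magnitudes apart is NP-hard. Consequently, for every sound and effectively
axiomatized proof system, some rule gives a complex at every size without the
system being able to prove it. The results hold with or without the recently
added requirement of intrinsic differentiation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory offers a calculus for consciousness~\cite{iit40}.
Its input is the table of transition probabilities of a physical system. Its
output is a verdict and a number. The verdict says whether the system is a
\emph{complex}, a set of units more integrated than any competitor, and the
number $\Phi$ measures the structure that a complex specifies. The systems of
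real interest are large, and direct evaluation stops at about twelve
units~\cite{pyphi}. Applying the theory therefore depends on being able to infer
the verdict and the order of magnitude of $\Phi$ from the way a system is built.

Zaeemzadeh and Tononi~\cite{zt} set out this programme explicitly. They call for
estimates of $\Phi$ from connectivity and symmetry, and they provide the first
ingredient, the ceiling $\Phi=O(n^2\,2^{2^n})$ for $n$ units. The height of that
ceiling is a reason for hope: if architectures differ by doubly exponential
factors, a very rough estimate would be enough to rank them.
Mayeux~\cite{mayeux} then carried the programme through for one architecture. He
proved, in Lean, that a cycle of $N$ exclusive-or units is a complex whenever
$N\ge8$ and $3\nmid N$, and that $\Phi\ge2^{\Omega(N^2)}$ in the all-ones state.
He also reports that he had first expected doubly exponential growth, wrongly.
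He observes that small instances may conceal the eventual behaviour of a family,
and recommends proofs in which the size is a variable.

This paper asks how far such a method can reach. Given a local rule on a ring,
can one always determine whether it yields complexes? If it does, can one
determine whether $\Phi$ is doubly exponential? There are two reasons to expect
so. A ring with a local rule is a finite-state object, of the kind usually
settled by a transfer matrix. And in the all-ones state there is no input,
boundary or inhomogeneity in which a computation could be stored.

We show that both questions are nevertheless undecidable, for nearest-neighbour
rings of identical cells in that state. The second remains undecidable when the
wiring is fixed, every ring is known to be a complex, every transition
probability is close to $1/2$, and $\Phi$ is promised to be either at most linear
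or at least $2^{2^{(1-\delta)n}}$. Deciding between these two magnitudes for one
finite complex of bounded degree is NP-hard. Thus no algorithm reads the growth
of $\Phi$ off an arbitrary rule and, unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm estimates it even on a doubly logarithmic scale.

The computation is carried out by the definitions of the theory. They range over
all subsets of the ring, and a subset can spell an arbitrary word. The quantity
that the theory calls selectivity multiplies local factors along that word, and
can therefore compare unbounded counters. For exclusion, a subsystem spells a
purported halting computation. Each error in it makes the past of the subsystem
more ambiguous, and a subsystem can overtake the whole only if it contains a
correct computation. For growth, a mechanism spells the computation. An error
gives it an effect that outweighs all its congruent effects, so that it is
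dropped from the cause--effect structure.

The form of these statements is modelled on the undecidability of the spectral
gap~\cite{cpw,bclp}. Checking a counter machine by a weighted automaton is a known
technique. For maxima over runs we follow Almagor, Boker and
Kupferman~\cite{abk}, who used it to reprove a theorem of Krob~\cite{krob}; for
sums over runs the idea is that of Freivalds~\cite{freivalds} and Condon and
Lipton~\cite{cl}. Our contribution is to realize such automata inside the nested
optimizations of IIT~4.0.

We know of no earlier undecidability or NP-hardness theorem for the quantities
of IIT~4.0. Aaronson~\cite{aaronson} conjectured that approximating an earlier,
bipartition-based $\Phi$ is NP-hard; we prove the analogue for the present
$\Phi$, and not his literal conjecture. The noncomputability result of Maguire et
al.~\cite{maguire} concerns a different measure, defined by Kolmogorov
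complexity. The limits found by He et al.~\cite{he} concern the cost of
experiments on an unknown system, whereas our systems are known exactly.

\paragraph{Organization.} Section~\ref{sec:prelim} recalls the definitions and
Section~\ref{sec:results} states the results. Section~\ref{sec:gating} sets up two
devices used throughout. Section~\ref{sec:exclusion} treats exclusion.
Section~\ref{sec:distinctions} builds complexes whose distinctions can be
programmed, and Section~\ref{sec:bounds} derives the bounds on $\Phi$.
Section~\ref{sec:method} returns to questions of method.

\paragraph{How to read this paper.} The consequences for the theory, and their
scope, are in Sections~\ref{sec:results} and~\ref{sec:method}. After
Section~\ref{sec:gating} the proofs divide into two independent parts,
Section~\ref{sec:exclusion} and
Sections~\ref{sec:distinctions}--\ref{sec:bounds}.

\section{Preliminaries}
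\label{sec:prelim}

We use the definitions of~\cite{iit40}. A substrate is a set $U$ of $n$ binary
units that update independently given the present state $x$, and $p_v(x)$ is the
probability that $v$ turns on. A \emph{wiring} lists the units that each $v$
\emph{reads}; the function $p_v$ depends on no others. The present state is always
$\one$. Logarithms are in base~$2$, and $[y]_+=\max(y,0)$.

\paragraph{Systems.} Let $S\subseteq U$ be nonempty. On the effect side the units
outside $S$ are held at $1$, which gives a transition law $P(z\mid x)$ on
$\{0,1\}^S$. On the cause side each $p_v$ is averaged over the units outside $S$,
using the posterior law of the previous state of $U$; this law is proportional to
$\prod_{u\in U}p_u$~\cite[Eqs.~3--4]{iit40}. The product over $v\in S$ of these
averages is the \emph{likelihood} $\cL_S(x)$. With a bar denoting the uniform
average over $x$, the \emph{effect state} $z$ and the \emph{cause state} $x$ of $S$
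maximize, respectively,
\begin{equation}
\label{eq:spec}
  P(z\mid\one)\,\log\frac{P(z\mid\one)}{\bar P(z)}
  \qquad\text{and}\qquad
  \frac{\cL_S(x)}{\sum_{x'}\cL_S(x')}\,\log\frac{\cL_S(x)}{\bar\cL_S}.
\end{equation}
The factors in front of the logarithms are the \emph{selectivities}. Maximizing the
second expression amounts to maximizing $\cL_S$.

A system partition $\theta$ divides $S$ into at least two blocks, each marked
$\leftarrow$, $\rightarrow$ or $\leftrightarrow$. A block marked $\leftarrow$ or
$\leftrightarrow$ loses its inputs from all other blocks. A block marked
$\rightarrow$ loses those from the other blocks marked $\rightarrow$ or
$\leftrightarrow$. Lost inputs are averaged uniformly, unit by unit, and
$\cN(\theta)$ counts the ordered pairs of units so separated. In every partition
some block loses its inputs from all the others. For each nonempty
$A\subsetneq S$ there is a partition $\theta_A$ that cuts only the inputs of $A$,
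with $\cN(\theta_A)=|A|\,|S\setminus A|$.

The numbers $\phie(\theta)$ and $\phic(\theta)$ are obtained
from~\eqref{eq:spec}, at the effect and cause states, by replacing the barred
terms by the partitioned values $P^\theta(z\mid\one)$ and $\cL^\theta_S(x)$ and
taking positive parts. Their minimum is $\phis(\theta)$, and $\phis(S)$ is its
value at a partition minimizing $\phis(\theta)/\cN(\theta)$.

\paragraph{Mechanisms.} These are needed only for $S=U$. Let
$\pi_v(i\mid A=x)$ be the probability that $v$ takes the state $i$ when $A$ is in
state $x$ and all other units are uniform. We write $\pi_v(i\mid A)$ when
$x=\one$. Let $M$ (the mechanism) and $Z$ (the purview) be nonempty subsets of
$U$. A partition of $(M,Z)$ is a list of at least two pairs $(M_i,Z_i)$ in which
the $M_i$ partition $M$ and the $Z_i$ partition $Z$. Empty parts are allowed, and
$M_i=M$ requires $Z_i=\varnothing$. Put $M^v=M_i$ for $v\in Z_i$, put $Z^v=Z_i$ for
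$v\in M_i$, and let $\cN(\theta)=\sum_{v\in Z}|M\setminus M^v|$.

The \emph{maximal} effect and cause states of $Z$ are defined
by~\eqref{eq:spec}, now with
\[
  P(z\mid x)=\prod_{v\in Z}\pi_v(z_v\mid M=x),\qquad
  \cL(z)=\prod_{v\in M}\pi_v(1\mid Z=z).
\]
At a maximal state $z$ of the relevant kind,
\begin{align}
  \phie(\theta)&=P(z\mid\one)\Bigl[\sum_{v\in Z}
     \log\frac{\pi_v(z_v\mid M)}{\pi_v(z_v\mid M^v)}\Bigr]_+ ,\label{eq:phie}\\
  \phic(\theta)&=\frac{\cL(z)}{\sum_{z'}\cL(z')}\Bigl[\sum_{v\in M}
     \log\frac{\pi_v(1\mid Z=z)}{\pi_v(1\mid Z^v=z|_{Z^v})}\Bigr]_+ .\notag
\end{align}
Evaluating each at a partition that minimizes its ratio to $\cN(\theta)$ gives
$\phie(M,Z,z)$ and $\phic(M,Z,z)$. Their maxima over the pairs $(Z,z)$ are
$\phie(M)$ and $\phic(M)$, and $\phid=\min\{\phie(M),\phic(M)\}$. The mechanism is
a \emph{distinction} if $\phid>0$ and both maxima are attained by \emph{congruent}
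pairs, meaning that $z$ agrees with the effect state, respectively the cause
state, of $U$. Its \emph{support} is the union of the two purviews, as a set of
(unit, state) pairs.

A set $\mathbf d$ of at least two distinctions whose supports have a common element
is a \emph{relation}, with value~\cite[Eq.~8]{zt}
\begin{equation}
\label{eq:rel}
  \varphi_r(\mathbf d)=\Bigl|\bigcap_{d\in\mathbf d}\supp d\Bigr|\,
  \min_{d\in\mathbf d}\frac{\phid(d)}{|\supp d|}.
\end{equation}
A single distinction may also form a self-relation, of value at most $\phid$. The
sum of the values of all distinctions and relations is $\Phi$.

We never have to locate a minimizing partition. At either level the selected
value $\varphi$ satisfies, for every partition $\theta_0$,
\begin{equation}
\label{eq:sandwich}
  \min_\theta\varphi(\theta)\;\le\;\varphi\;\le\;
  \varphi(\theta_0)\,\frac{\cN^*}{\cN(\theta_0)},
  \qquad \cN^*=|S|^2\ \text{ or }\ |M|\,|Z|,
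\end{equation}
because $\cN(\theta)\le\cN^*$ for all $\theta$.

Three conventions remain to be fixed. First, ties. Among minimizing partitions the
largest value is taken. Our bounds on $\Phi$ hold for every choice of congruent
maximizing pairs, that is, for every selector in the sense of~\cite{mayeux}.

Second, exclusion. As in~\cite{mayeux} the units are fixed, and $U$ is a
\emph{complex} if $\phis(U)>\phis(S)$ for every nonempty $S\subsetneq U$. A
one-unit candidate whose effect law does not depend on its own state has
$\phis=0$. No other one-unit candidates will occur.

Third, the version of the theory. Mayner, Marshall and Tononi~\cite{mmt} replace
$\phis(S)$ by its minimum with four further numbers: the two maxima
in~\eqref{eq:spec}, and the negative logarithms of the two selectivities. They
leave $\Phi$ unchanged. We call this the \emph{revised} version, and prove
everything for both versions.

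\section{The substrates and the results}
\label{sec:results}

\begin{definition}[Rules and rings]
A \emph{rule} consists of a \emph{cell} of $k$ binary units and, for each of them,
a table of rational numbers giving its probability of turning on as a function of
the states of its own cell and the two adjacent cells. For $N\ge3$ the \emph{ring}
of size $N$ consists of copies of the cell indexed by $\ZN$, all obeying the rule.
It has $n=kN$ units.
\end{definition}

Fix a two-counter machine $\cC$ for which it is undecidable, given $j\ge0$, whether
$\cC$ halts when started with counters $(j,0)$. Such a machine
exists by Minsky's theorem~\cite{minsky}. When it does halt we say that $\cC$
\emph{halts on $j$}.

The first theorem says that a family can be a complex up to an unpredictable size
and then cease to be one.

\begin{theorem}[Exclusion]
\label{thm:exclusion}
There is an algorithm that, given $j$, outputs a rule whose rings have the
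following properties in the all-ones state.
\begin{enumerate}
\item[(i)] If $\cC$ does not halt on $j$ within $N$ steps, the ring of size $N$ is
a complex.
\item[(ii)] If $\cC$ halts on $j$, then for all large $N$ some proper subsystem has
strictly larger $\phis$ than the ring.
\end{enumerate}
Hence it is undecidable whether all the rings of a given rule are complexes in that
state.
\end{theorem}

The second says that knowing the rings to be complexes does not make the growth of
$\Phi$ decidable.

\begin{theorem}[Growth]
\label{thm:growth}
Fix a rational $0<\delta<1$. There are a cell, a wiring, and an algorithm that,
given $j$, outputs a rule with that cell and wiring and with all probabilities
within $\delta$ of $1/2$, whose rings have the following properties in the all-ones
state.
\begin{enumerate}
\item[(i)] The ring is a complex for every $N\ge3$.
\item[(ii)] If $\cC$ does not halt on $j$ within $N$ steps, the ring of size $N$
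has $\Phi\le\delta n$.
\item[(iii)] If $\cC$ halts on $j$, then $\Phi\ge2^{2^{(1-\delta)n}}$ for all large
$N$.
\end{enumerate}
Hence it is undecidable, among these rules, whether $\Phi$ grows at most linearly
or doubly exponentially.
\end{theorem}

The third concerns one finite substrate, presented by the tables of its units and
not required to be a ring.

\begin{theorem}[Approximation]
\label{thm:np}
For every rational $0<\delta<1$ there is a constant $\Delta$ for which the
following promise problem is NP-hard. The input is a substrate of $n$ units, with
in-degrees and out-degrees at most $\Delta$, that is a complex in the all-ones
state and satisfies there either $\Phi\le\delta n$ or
$\Phi\ge2^{2^{(1-\delta)n}}$. The task is to decide which.
\end{theorem}

\section{The gating model and the automaton}
\label{sec:gating}

A set of units that is not strongly connected has $\phis=0$; see~\cite{iit40}
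and~\cite[Lemma~1]{twins}. Our first device lets us apply this familiar fact to a
chosen subgraph of the wiring.

Let $G$ be a strongly connected digraph on $U$ without loops, with $n\ge2$, and let
$1/2<c<1$. The substrate is \emph{gated} by $G$ if $p_v(x)=c$ whenever all
$G$-predecessors of $v$ are on, and $p_v(x)<c$ otherwise. In the latter case $p_v$
may depend on any further units. Call $S$ \emph{live} if $|S|\ge2$ and the induced
subgraph $G[S]$ is strongly connected.

\begin{lemma}[Gating]
\label{lem:gating}
Let the substrate be gated by $G$.
\begin{enumerate}
\item[(i)] If $S$ is not live, then $\phis(S)=0$.
\item[(ii)] If $S$ is live, its only effect state is $\one$, and every partition of
$S$ cuts an edge of $G[S]$.
\item[(iii)] The only cause state of $U$ is $\one$. If all the $p_v(x)$ are
positive, then $\phis(U)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A single unit has all its predecessors in the background, so its effect law is
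constant. If $|S|\ge2$, some nonempty $A\subsetneq S$ receives no edge from
$S\setminus A$. Under $\theta_A$ all predecessors of units of $A$ stay on, so
$\phie(\theta_A)=0$. Apply~\eqref{eq:sandwich}.

(ii) For $p\le c$ we have $(1-p)/(1-c)\ge p/c$. Hence
\[
  \frac{P(z\mid x)}{P(z\mid\one)}\ge\frac{P(\one\mid x)}{P(\one\mid\one)}
  \qquad\text{for all }x,z.
\]
Averaging over $x$ shows that the logarithm in the first expression
of~\eqref{eq:spec} is largest at $z=\one$. It is positive there because $G[S]$ has
an edge. As $c>1/2$, the selectivity has its unique maximum at $\one$ too. For the
second claim, take a block that loses its inputs from all the others. Some edge of
$G[S]$ enters it.

(iii) Every unit has a successor, so any state other than $\one$ has smaller
likelihood. A partition lowers the probability of turning on at the head of each
edge it cuts, and raises it nowhere. Thus $\phis(\theta)>0$ for all $\theta$. The
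two maxima in~\eqref{eq:spec} are positive, and when all $p_v(x)$ are positive both
selectivities are less than $1$. This covers the revised version.
\end{proof}

The second device checks computations, along the lines
of~\cite{abk,freivalds,cl}. The instructions of $\cC$ are increments, decrements
(executed only on a positive counter), zero tests, and halt. A non-halting
instruction $\ell$ changes the counters by fixed amounts $d_1(\ell),d_2(\ell)$. Let
$\Sigma$ consist of the instruction labels and three more letters
$\alpha,\beta,\#$. The letters $\#$ divide a word into \emph{blocks}, possibly
empty. A block is \emph{well formed} if it has the shape
\[
  \ell_0\,\alpha^{x_0}\beta^{y_0}\;\ell_1\,\alpha^{x_1}\beta^{y_1}\cdots
  \ell_T\,\alpha^{x_T}\beta^{y_T},
\]
where $\ell_0$ is the initial instruction, $\ell_T$ is the first occurrence of halt,
and $\ell_{i+1}$ is the instruction that follows $\ell_i$ when the counters are
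$(x_i,y_i)$. This last condition depends only on which counters vanish, so a
deterministic finite automaton recognizes the well-formed blocks. The
\emph{discrepancies} of such a block are
\[
  x_0-j,\quad y_0,\quad x_{i+1}-x_i-d_1(\ell_i),\quad y_{i+1}-y_i-d_2(\ell_i)
  \qquad(0\le i<T).
\]
If they all vanish, the block is a \emph{transcript}. A transcript exists exactly
when $\cC$ halts on $j$, and its length exceeds the number of steps taken.

Consider a nondeterministic finite automaton in which each transition carries an
integer \emph{score} and a positive rational \emph{factor}. Along a run, scores add
and factors multiply. Let $\score(w)$ be the largest score of an accepting run on
$w$, and let $V(w)$ be the sum of $\text{factor}\cdot2^{\text{score}}$ over the
accepting runs.

\begin{lemma}[Automaton]
\label{lem:automaton}
There is such an automaton over $\Sigma$, accepting every word, in which only the
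scores depend on $j$, and do so computably, with the following properties.
\begin{enumerate}
\item[(i)] If no block of $w$ is a transcript, then $\score(w)\ge0$ and $V(w)\ge1$.
\item[(ii)] If $u$ is a transcript and $w=(u\#)^r\#^i$, then $\score(w)=-r$ and
$V(w)=2^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The automaton restarts after each $\#$, so $\score$ is additive and $V$ is
multiplicative over blocks. At the start of a block it guesses whether the block is
well formed, and it verifies the guess deterministically. An ill-formed block has
one run, of score $0$ and factor $1$.

On a well-formed block it guesses a sign $\varepsilon_i$ for each discrepancy
$\xi_i$, with a factor $1/2$ per sign, and accumulates the score
$-1+2\sum_i\varepsilon_i\xi_i$. This needs only finite memory. The first two signs
are guessed on reading $\ell_0$, and the two comparing a configuration with the next
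are guessed on reading the label of the earlier one. Constant terms are scored when
the sign is guessed. Each letter $\alpha$ or $\beta$ then contributes to at most two
discrepancies, whose signs are among the last four guessed. The block contributes
\[
  -1+2\sum_i|\xi_i|\ \text{ to }\score,\qquad
  \frac12\prod_i\frac{4^{\xi_i}+4^{-\xi_i}}2\ \text{ to }V.
\]
These are $-1$ and $1/2$ for a transcript, and at least $1$ and $17/16$ otherwise.
\end{proof}

\section{Exclusion}
\label{sec:exclusion}

Each cell will contain one parallel branch for each letter, and a subsystem will
spell a word by omitting branches. Omitting a branch removes one source of
uncertainty about the past, which favours the subsystem. It also admits new pasts,
one for each run of the automaton, which counts against it.

\paragraph{Moves.} Let $b=|\Sigma|$ and $\lambda=3\cdot2^{b-2}$. We turn the
automaton into a finite list of \emph{moves} $e=(q,a,q')$, with source $q$, letter
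$a$, target $q'$ and rational weight $\omega(e)>0$. Each transition is a move of
weight $\lambda\cdot\text{factor}\cdot2^{\text{score}}$. Add the copies obtained by
replacing an initial source, a final target, or both, by a new symbol $\bot$, and
multiply the weight by $20\cdot4^b$ when the source is $\bot$. A \emph{path} is a
sequence of consecutive moves from $\bot$ to $\bot$ that does not visit $\bot$ in
between. For every word $w$ of length $L\ge1$,
\begin{equation}
\label{eq:paths}
  \sum_{\text{paths reading }w}\ \prod_i\omega(e_i)=20\cdot4^b\,\lambda^L\,V(w).
\end{equation}
Add a new state $\circ$ with a loop of weight $20\lambda$ on each letter. Finally,
split the moves into parallel copies, sharing out their weights, until every weight
is at most $1/2$ and there are at least $3b$ moves. Equation~\eqref{eq:paths} is
preserved.

\paragraph{The rule.} Cell $t$ has a \emph{trunk}, which is a directed chain of one
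unit for each move followed by a unit $o_t$. For each $a\in\Sigma$ it has a
\emph{branch} of three units, leading from $o_t$ to a common unit $m_t$:
\[
  o_t\to l_{t,a}\to r_{t,a}\to\nu_{t,a}\to m_t .
\]
An edge from $m_t$ to the first trunk unit of cell $t+1$ completes the graph $G$.
Let $k$ be the size of a cell, and choose a rational $c$ with $2/3\le c^k\le3/4$.

In a state $x$, cell $t$ \emph{plays} $e$ if $o_t$ and the unit of $e$ are off and
its other trunk units are on. It is \emph{left-marked} if all the $l_{t,a}$ are off,
and \emph{right-marked} if all the $r_{t,a}$ are off. It is \emph{linked} if it plays
a move $(q,a,q')$ and both of the following hold:
\begin{itemize}
\item cell $t-1$ is left-marked if $q=\bot$, and plays a move with target $q$ if
$q\ne\bot$;
\item cell $t+1$ is right-marked if $q'=\bot$, and plays a move with source $q'$ if
$q'\ne\bot$.
\end{itemize}
Put $p_{m_t}(x)=c\prod_a(1+x_{\nu_{t,a}})/2$. Every other unit $v$ has one
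predecessor $u$. Put $p_v(x)=c$ if $u$ is on, and $p_v(x)=c\,h_v(x)$ if $u$ is off,
where $h_v(x)=0$ except in the following cases.
\begin{center}
\begin{tabular}{lcl}
$u$ & $h_v(x)$ & condition\\ \hline
unit of $e$ in cell $t$ & $\omega(e)$ & $t$ is linked\\
$o_t$, with $v=l_{t,a}$ & $1/2$ & $t$ plays a move whose letter is not $a$\\
$l_{t,a}$ & $1/2$ & $t$ is left-marked, $t+1$ plays a move from $\bot$\\
$r_{t,a}$ & $1/2$ & $t$ is right-marked, $t-1$ plays a move to $\bot$
\end{tabular}
\end{center}
This is a rule, computable from $j$, and its rings are gated by $G$. No $h_v$ depends
on a unit $\nu_{t,a}$.

Every directed cycle of $G$ contains all trunks and all the $m_t$, and a strongly
connected set cannot contain just part of a branch. The live sets are therefore
obtained by omitting, in each cell $t$, the branches indexed by some set
$O_t\subsetneq\Sigma$. A \emph{stretch} of a live set is a maximal set of
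consecutive cells with $O_t\ne\varnothing$; it may be the whole ring. Put
\[
  \Xi(S)=\sum_x\cL_S(x)/\cL_S(\one).
\]

\begin{lemma}[Counting the pasts]
\label{lem:pasts}
For live $S$,
\[
  \Xi(S)=(3/2)^{\sum_t(b-|O_t|)}\prod_{\text{stretches }J}(1+Y_J),
\]
where, for $J\ne\ZN$,
\[
  Y_J=20\,\prod_{t\in J}\bigl(3\cdot2^{|O_t|-2}\bigr)
      \sum_{w\in\prod_{t\in J}O_t}V(w),
\]
and $Y_{\ZN}\ge20\prod_t(3\cdot2^{|O_t|-2})$.
\end{lemma}

\begin{proof}
We first find the posterior law. Suppose $\cL_U(x)>0$. If $o_t$ were off, cell $t$
would play a move whose letter differs from every $a\in\Sigma$. So no cell plays,
all the $h_v$ vanish, and only units $\nu_{t,a}$ can be off. Under the posterior law
these are independent, each on with probability $2/3$. Consequently $\cL_S$ is
computed by setting the omitted units $l_{t,a},r_{t,a}$ to $1$ and replacing each
omitted factor of $p_{m_t}$ by $5/6$. These constants cancel in $\Xi(S)$. Each
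$\nu_{t,a}\in S$ contributes an independent factor $1+1/2$.

Now take a state with $\cL_S(x)>0$, and consider the remaining units. All the $m_t$
are on. By the first two rows of the table, a cell with a trunk unit off is linked
and plays a move whose letter lies in $O_t$. By the last two rows, a cell with some
$l_{t,a}$ off is left-marked and precedes a move from $\bot$, and a cell with some
$r_{t,a}$ off is right-marked and follows a move to $\bot$. A marked cell has
$O_t=\varnothing$, since omitted units are on.

Thus cells inside stretches cannot be marked, and cells outside them cannot play.
If one cell of a stretch $J\ne\ZN$ plays, linking forces all of $J$ to play a path,
reading a word of $\prod_{t\in J}O_t$, with a left mark just before $J$ and a right
mark just after it. Conversely, every such path is possible, independently in each
stretch, and multiplies the likelihood by
\[
  4^{-b}\prod_{t\in J}\omega(e_t)\,2^{|O_t|-b}.
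\]
Summing with~\eqref{eq:paths} and using
$\lambda2^{|O_t|-b}=3\cdot2^{|O_t|-2}$ gives $Y_J$. If $J=\ZN$, the states in which
every cell plays a loop at $\circ$ already give the stated lower bound.
\end{proof}

\begin{lemma}[Competitors]
\label{lem:competitors}
For live $S$, we have $\ 0.4/\Xi(S)\le\phis(S)\le7/\Xi(S)$.
\end{lemma}

\begin{proof}
By the description of $\cL_S$ above, each of its factors is largest at $\one$, and an
off unit at least halves the factor of a successor. So the cause state is $\one$,
with selectivity $1/\Xi(S)$. The effect selectivity is
$c^{|S|}\ge(2/3)^N\ge1/\Xi(S)$, by Lemmas~\ref{lem:gating} and~\ref{lem:pasts}.

Every partition cuts an edge of $G[S]$. On both sides this multiplies the
probability at the head of the edge by at most $3/4$, and no probability rises.
Since $\log(4/3)>0.4$, the lower bound follows from~\eqref{eq:sandwich}. It holds
for the four numbers of the revised version as well. Indeed, the logarithms
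in~\eqref{eq:spec} are at least $1$, because $\one$ cannot follow a state with $m_0$
off; and both selectivities are at most $3/4$, because $|S|\ge Nk/2\ge k$ and
$\Xi(S)\ge3/2$.

For the upper bound let $A$ be the part of $S$ in $\lfloor N/2\rfloor$ consecutive
cells. Each cell contains between $k/2$ and $k$ units of $S$, so $|A|$ and
$|S\setminus A|$ differ by a factor of at most $4$, and
$\cN(\theta_A)\ge4|S|^2/25$. Only the first trunk unit of $A$ is separated from a
predecessor. Its probability is halved and no other changes, so
$\phic(\theta_A)=1/\Xi(S)$. Apply~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exclusion}]
By Lemma~\ref{lem:pasts}, a live set satisfies
\[
  \frac{\Xi(S)}{\Xi(U)}=\prod_J(2/3)^{\sum_{t\in J}|O_t|}\,(1+Y_J).
\]
(i) No word of length at most $N$ contains a transcript, so $V\ge1$ on all such
words. Since $3\cdot2^{i-2}\ge(3/2)^i$ for $i\ge1$, each stretch contributes a factor
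of at least $20$. A proper live set has a stretch, and so
\[
  \phis(S)\le\frac7{20\,\Xi(U)}<\frac{0.4}{\Xi(U)}\le\phis(U).
\]
All other proper subsystems have $\phis=0$.

(ii) Let $u$ be the transcript, and let $w=(u\#)^{10}$, of length $L\ge20$. For $N>L$
take the live set with one stretch, in which the $O_t$ are the singletons that spell
$w$. Then $\Xi(S)/\Xi(U)=(2/3)^L+20\cdot2^{-10}<1/20$. Hence
$\phis(S)>8/\Xi(U)>\phis(U)$.
\end{proof}

\section{The distinctions of a programmed complex}
\label{sec:distinctions}

We now take $G$ to be a single cycle, which settles exclusion at once, and move the
computation to the level of mechanisms. One construction serves for both
Theorem~\ref{thm:growth} and Theorem~\ref{thm:np}.

\paragraph{Programs.} In this section $\Sigma$ is any finite alphabet, $\square$ is a
blank, and $Q$ is a finite set of states. A \emph{ring word} is a map
$w:\ZN\to\Sigma\cup\{\square\}$ whose non-blank, or \emph{occupied}, positions are
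$L\ge2$ consecutive residues. It is \emph{open} if $L<N$ and \emph{closed} if $L=N$.

A \emph{move at $t$} has a source and a target in $Q\cup\{\bot\}$, not both $\bot$, an
integer score, and a \emph{test}. The test prescribes a letter or a blank at $t$, at
$t+1$, and possibly at other positions. It prescribes a blank at $t$ exactly when the
source is $\bot$, and at $t+1$ exactly when the target is $\bot$. A \emph{program}
lists $E$ moves at each position, with repetitions allowed.

A \emph{run} on $w$ selects, for each $t$ such that $t$ or $t+1$ is occupied, a move
at $t$ whose test $w$ passes. At each occupied $t$, the target of the move at $t-1$
must be the source of the move at $t$. The score of the run is the sum of the scores
of its moves.

Fix $\delta$ and a program. Let $D$ bound $|\Sigma|$, $|Q|$, $E$, the number of
positions in a test, and the number of moves testing a position. Let the integer $B$
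bound the absolute values of the scores. No constant below depends on $N$.

\paragraph{The units.} Cell $t$ contains, in this order:
\begin{itemize}
\item a set $X_t$ of \emph{code units}, made of $2s$ \emph{data units} and two
\emph{control units} $y^+_{t,q},y^-_{t,q}$ for each $q\in Q$;
\item a \emph{spacer}, and then an \emph{anchor} $a_t$;
\item a \emph{plain probe}, and a \emph{move probe} for each move at $t$.
\end{itemize}
Let $G$ be the cycle that visits all units in this order, cell after cell, and call
the predecessor of a unit its \emph{gate}. Write $X=\bigcup_tX_t$. The cell size is
$k=2s+2|Q|+E+3$. Since $\binom{2s}{s}\ge4^s/(2s+1)$, we can choose $s$, depending
only on $\delta$ and $D$, and colour the $s$-subsets of the data units by $\Sigma$ so
that each colour is used at least $2^{(1-\delta/2)k}$ times. All cells use the same
colouring.

A \emph{spelling} of a letter in cell $t$ is an $s$-subset of that colour together
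with all control units of the cell. The blank is spelled by $\varnothing$. A spelling
of a ring word is a union of spellings of its entries.

Each probe $v$ has a window $W_v\subseteq X$, and an integer \emph{level}
$\Lambda_v(A)$ for each $A\subseteq W_v$. Put $K=32E+2$ and $H=2K+B+32$.

The plain probe of cell $t$ has window $X_t\cup X_{t+1}$. A subset is \emph{valid} if
it spells a letter in each of the two cells. The level is $H$ on valid sets, $0$ on
$\varnothing$, and $H-1$ on all other sets.

The probe of a move $e$ at $t$, from $q$ to $q'$, has as window $X_t\cup X_{t+1}$
together with the data units of the other tested cells. A subset is \emph{valid} if it
is the intersection with the window of a spelling of the entries that the test
prescribes. For valid $A$ and a control unit $y\in A$, put
\[
  \Lambda_v(A)=H+\score(e),\qquad
  \Lambda_v(A\setminus\{y\})=H+\score(e)-\tau_v(y),
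\]
where $\score(e)$ is the score of $e$ and, with brackets denoting indicators,
\begin{equation}
\label{eq:toll}
  \tau_v(y^\pm_{t,p})=16\pm K[p=q],\qquad
  \tau_v(y^\pm_{t+1,p})=16\mp K[p=q'].
\end{equation}
These levels lie between $1$ and $2H$. All other subsets, including $\varnothing$,
have level $0$. No valid set contains the data units of a different valid set, so the
only subsets of a valid $A$ with positive level are those displayed.

\paragraph{The probabilities.} Every unit reads its gate. In addition a probe reads
its window, and a code unit of cell $t$ reads $a_t$ and $a_{t+1}$. This wiring does
not depend on the scores, and its in-degrees and out-degrees are at most some
$\Delta\ge2$ depending only on $\delta$ and $D$. Choose a rational $\kappa>0$, and then
a rational $\eta>0$, so small that
\begin{equation}
\label{eq:small}
  3\kappa(1+4^\Delta)\le\delta,\qquad
  4H\,3^\Delta(R-1)\le1,\qquad
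  2H\,3^\Delta\eta<\kappa,
\end{equation}
where $R=\bigl((1+6\kappa)/(1-6\kappa)\bigr)^{\Delta^2}$. Put $\rho=1+\eta$, and define
\[
  p_v(x)=\begin{cases}
    \tfrac12+\kappa & \text{if the gate of $v$ is on},\\
    \tfrac12-\kappa+2f_v(x) & \text{if it is off}.
  \end{cases}
\]
Here $f_v=0$ for spacers and anchors, and $f_v=2\eta\,(x_{a_t}+x_{a_{t+1}}-1)$ for
$v\in X_t$. For a probe let $F_v(A)=\pm\frac12(\rho^{\Lambda_v(A)}-1)$, with the plus
sign for plain probes and the minus sign for move probes, and put
\[
  f_v(x)=\sum_{T\subseteq W_v}\Bigl(\sum_{A\subseteq T}(-1)^{|T\setminus A|}F_v(A)\Bigr)
         \prod_{u\in T}(2x_u-1).
\]
Since $|F_v|\le2H\eta$, every unit has $|f_v|\le2H3^\Delta\eta<\kappa$. So the
substrate is gated by $G$, with $c=\frac12+\kappa$, and all probabilities lie within
$3\kappa<\min(\delta,1/6)$ of $1/2$. The only live set is $U$. By
Lemma~\ref{lem:gating}, \emph{the substrate is a complex, and its cause and effect
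states are both $\one$.}

Averaging $p_v$ over the gate gives $\frac12+f_v$, and $f_v$ has mean zero. Hence
$\pi_v(i\mid\varnothing)=\frac12$ for all $v$ and $i$. The gate of a probe is never a
code unit. So, by M\"obius inversion, for $A\subseteq X$,
\begin{equation}
\label{eq:levels}
  \tfrac12\rho^{\Lambda_v(A\cap W_v)}=
  \begin{cases}
    \pi_v(1\mid A) & \text{if $v$ is a plain probe},\\
    \pi_v(0\mid A) & \text{if $v$ is a move probe}.
  \end{cases}
\end{equation}

Two short lemmas reduce the problem to the effects of sets of code units.

\begin{lemma}
\label{lem:code}
If $|M|\ge2$ and $M\not\subseteq X$, then $M$ is not a distinction.
\end{lemma}

\begin{proof}
Suppose $M$ contains a spacer or a probe $v$. It is read only by its successor $v'$,
which ignores its other inputs when $v$ is on. For any effect purview $Z$, separating
$(\{v\},\{v'\}\cap Z)$ from the rest changes no probability. So $\phie(M)=0$.
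Otherwise $M$ contains an anchor $v$. It reads only a spacer $v''$, which no other unit
reads. Separating $(\{v\},\{v''\}\cap Z)$ from the rest shows that $\phic(M)=0$.
\end{proof}

\begin{lemma}[Causes]
\label{lem:cause}
If $M$ spells a ring word, then $\phic(M)\ge2^{-n}\log\rho$, and $\phic(M)$ is
attained by a congruent pair.
\end{lemma}

\begin{proof}
Suppose $Z$ contains the gate $u$ of some $v\in M$. No other unit of $M$ reads $u$,
so $u$ is on in every maximal state. Separating $(\{v\},\{u\})$ from the rest then
changes nothing, and the value is $0$.

For any other $Z$, the likelihood is strictly increasing in each anchor of $Z$ that
$M$ reads. The other coordinates affect neither the intact nor the partitioned
probabilities. So $\one$ is a maximal state, and all maximal states give the same
value.

Finally let $Z$ be the set of all anchors read by $M$. The bipartite reading graph
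between $M$ and $Z$ is connected, so every partition separates some $v\in M$ from
one of its anchors. The ratio for $v$ is then at least
$(\frac12+2\eta)/(\frac12+\eta)\ge\rho$, and all other ratios are at least $1$. The
selectivity is at least $2^{-n}$. Apply~\eqref{eq:sandwich}.
\end{proof}

From now on $M\subseteq X$ and $|M|\ge2$. The \emph{trace} of a probe $v$ is
$M\cap W_v$. Put $d_v=\pi_v(1\mid M)-\frac12$. Each unit is of one of four kinds.
\begin{itemize}
\item \emph{Binding}: a plain probe with valid trace. Here $d_v>0$.
\item \emph{Dissenting}: a move probe whose trace has positive level. Here $d_v<0$.
\item \emph{Following}: a unit whose gate lies in $M$, or a plain probe whose trace
is nonempty and not valid. Here $d_v>0$.
\item \emph{Neutral}: any other unit. Here $d_v=0$.
\end{itemize}

\begin{lemma}[Maximal effect states]
\label{lem:signs}
In every maximal effect state of every purview, binding and following units are on,
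and dissenting units are off.
\end{lemma}

\begin{proof}
Let $v\in Z$ have $d_v\ne0$, and let $z$ be maximal. The marginals of
$P(\cdot\mid\one)$ and $\bar P$ at $v$ differ, so the maximum in~\eqref{eq:spec} is
positive. Put $F(x)=\pi_v(1\mid M=x)-\frac12$, and let $\mu$ be the law on
$\{0,1\}^M$ proportional to $\prod_{u\in Z\setminus\{v\}}\pi_u(z_u\mid M=x)$. Then
\[
  \frac{P(z\mid\one)}{\bar P(z)}=C\,\frac{\frac12\pm d_v}{\frac12\pm\mathbb E_\mu F},
\]
with the plus signs if $z_v=1$ and the minus signs if $z_v=0$, where $C$ does not
depend on $z_v$. It suffices to show that $|\mathbb E_\mu F|\le|d_v|$. For then the
value of $z_v$ favoured by $d_v$ gives a ratio at least $C$, the other gives a ratio
at most $C$, and the favoured value has strictly larger selectivity.

If the gate of $v$ lies in $M$, then $|F|=\kappa=d_v$. Otherwise $v$ is a probe, and
$|d_v|\ge\eta/2$ by~\eqref{eq:levels}. The function $F$ has uniform mean zero and
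depends on at most $\Delta$ coordinates. These coordinates affect at most $\Delta^2$
factors of $\mu$, each lying within $3\kappa$ of $1/2$. So the marginal of $\mu$ on
them has density between $1/R$ and $R$ relative to the uniform law.
By~\eqref{eq:small}, $|\mathbb E_\mu F|\le(R-1)\,2H3^\Delta\eta\le\eta/2$.
\end{proof}

Below, $z$ is always a maximal state. The \emph{cost} of a purview unit in a partition
is its term in the sum in~\eqref{eq:phie}, divided by $\log\rho$. The cost of the
partition is the total. For a probe that is not neutral, the cost is the drop in level
from $M\cap W_v$ to $M^v\cap W_v$.

Given any split of $M$ into two nonempty parts, following and neutral units can be
placed at cost at most $0$. A unit whose gate lies in $M$ goes with its gate. A
following plain probe goes with any part that meets its window. The neutral units form
a third block with empty mechanism. We use this placement whenever we split $M$.

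Put $g=\frac12\rho^H$, so that $\frac12<g<1$. A binding unit contributes a factor $g$
to the selectivity, and a neutral unit contributes $\frac12$.

\begin{lemma}[Purviews without dissent]
\label{lem:plain}
Suppose $Z$ has no dissenting unit and $\phie(M,Z,z)>0$. Then $M$ spells a ring word,
with $L$ occupied positions say, and
\[
  \phie(M,Z,z)\le6\,g^{L-1}\log\rho .
\]
If moreover the word is open, $L$ is even and $Z$ contains a neutral unit, then
$\phie(M,Z,z)<g^{L-1}\log\rho$.
\end{lemma}

\begin{proof}
A split of $M$ that divides the trace of no binding unit of $Z$ would give a partition
of cost at most $0$. So these traces cover $M$ and form a connected hypergraph. Each
is the whole of $M$ in two adjacent cells, and spells two letters. Hence $M$ spells a
ring word and $Z$ has at least $L-1$ binding units. The selectivity is at most
$g^{L-1}$.

Split the occupied cells into arcs of $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$
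cells, and place each binding unit with a part that meets its window. At most two
binding units straddle the split, at cost $1$ each. All occupied cells contain equally
many units of $M$, so each purview unit is separated from at least a third of $M$.
Now~\eqref{eq:sandwich} gives the first bound.

Under the further hypotheses, the cost is at most $1$ and the selectivity is at most
$g^{L-1}/2$. Each purview unit is separated from at least half of $M$, and the neutral
unit from all of it. So $\cN>|M||Z|/2$, and~\eqref{eq:sandwich} gives the second bound.
\end{proof}

\begin{lemma}[Purviews with dissent]
\label{lem:runs}
Let $M$ spell a ring word $w$ with $L$ occupied positions.
\begin{enumerate}
\item[(i)] If $w$ has a run of score $\sigma$, then
$\phie(M)\ge8\,g^{L-1}\rho^\sigma\log\rho$.
\item[(ii)] If $w$ is open, $Z$ has a dissenting unit and $\phie(M,Z,z)>0$, then $w$
has a run, of score $\sigma$ say, such that
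$\phie(M,Z,z)\le n\,g^{L-1}\rho^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
No occupied cell of $M$ lacks a control unit. So a move probe dissents exactly when its
trace is valid, that is, when $w$ passes its test. It then contributes
$g\rho^{\score(e)}$ to the selectivity.

(i) Let $Z$ consist of the probes of the run. There are $L$ or $L+1$ of them, so the
selectivity is at least $g^{L-1}\rho^\sigma/4$. We show that every partition costs at
least $32$.

Call a probe $v$ \emph{intact} if $M^v$ contains all of its trace, or all but one
control unit, and \emph{broken} otherwise. A broken probe drops to level $0$, at a cost
of at least $H-B=2K+32$. An intact probe that misses $y$ costs $\tau_v(y)$; charge this
to the cell containing $y$.

An occupied cell $t$ is charged only by the probes at $t-1$ and $t$. If both are
intact, they both keep the data units of $M$ in that cell, so they lie in the same
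block and miss the same units there. The target of the first is the source of the
second. By~\eqref{eq:toll}, the charge is $0$ if no unit is missed and $32$ otherwise.
If one of the two is broken, the charge is at least $-K$. A probe adjoins at most two
occupied cells, so the total cost is at least $32$ times the number of broken probes.

If no probe is broken, all of them lie in one block. The mechanism of that block is not
all of $M$, by the definition of a partition. So some cell is charged $32$, and no
charge is negative.

(ii) Fix an occupied $t$ and a state $p\in Q$. Among the dissenting probes in $Z$, let
$I$ count those at $t-1$ with target $p$, and let $O$ count those at $t$ with source
$p$. Split off $y^\pm_{t,p}$ from $M$, and place all binding and dissenting units with
the remainder. The binding units cost at most $2$ in total. At most $2E$ move probes read
$y^\pm_{t,p}$. By~\eqref{eq:toll} the cost of the partition is at most
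\[
  2+32E\pm K(O-I)=K\bigl(1\pm(O-I)\bigr).
\]
This must be positive for both signs, so $I=O$.

Starting from any dissenting probe of $Z$, we can therefore continue in both directions
through dissenting probes of $Z$ with matching states, until we reach the two ends of
$w$. These $L+1$ probes form a run, so the selectivity of $Z$ is at most
$g^{L-1}\rho^\sigma$. All probabilities lie in $[1/3,2/3]$, so the sum
in~\eqref{eq:phie} is at most $n$.
\end{proof}

\begin{proposition}[The distinctions]
\label{prop:distinctions}
\leavevmode
\begin{enumerate}
\item[(i)] A distinction with at least two units spells a ring word that has no run of
nonnegative score.
\item[(ii)] Let $w$ be an open ring word with $L$ even, and suppose that the score
$\sigma$ of every run on $w$ satisfies $n\rho^\sigma<\log\rho$. Then every spelling of
$w$ is a distinction, with $\phid\ge2^{-n}\log\rho$.
\end{enumerate}
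\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:code}, $M\subseteq X$. The value $\phie(M)>0$ is attained in the
state $\one$, hence by a purview without dissenting units (Lemma~\ref{lem:signs}). By
Lemma~\ref{lem:plain}, $M$ spells a ring word and $\phie(M)\le6g^{L-1}\log\rho$. A run
of nonnegative score would contradict Lemma~\ref{lem:runs}(i).

(ii) Take as purview the $L-1$ binding units. Their traces are connected and cover $M$,
so in every partition one of them loses part of its trace. None has negative cost.
Hence $\phie(M)\ge g^{L-1}\log\rho\ge2^{-n}\log\rho$. By Lemma~\ref{lem:runs}(ii), a
maximizing purview has no dissenting unit. By Lemma~\ref{lem:plain}, it then has no
neutral unit. By Lemma~\ref{lem:signs}, its state is $\one$. Lemma~\ref{lem:cause}
supplies the cause side.
\end{proof}

\section{The two bounds}
\label{sec:bounds}

It remains to pass from distinctions to $\Phi$. For the lower bound we count the
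relations through one unit, as in~\cite{zt} and~\cite[Lemma~7.1]{mayeux}.

\begin{lemma}[The gap]
\label{lem:gap}
The complex of Section~\ref{sec:distinctions} has the following properties.
\begin{enumerate}
\item[(i)] If every ring word has a run of nonnegative score, then $\Phi\le\delta n$.
\item[(ii)] There is an $N_0$, depending only on $\delta,D,B$, such that if $N\ge N_0$
and some word with $L\ge N-2$ satisfies the hypotheses of
Proposition~\ref{prop:distinctions}(ii), then $\Phi\ge2^{2^{(1-\delta)n}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Proposition~\ref{prop:distinctions}(i), every distinction is a single unit $v$.
All partitions then separate $v$ from the entire purview. If an effect purview of
positive value contains a unit that does not read $v$, deleting that unit preserves
maximality of the state and doubles the value. The same holds for a unit of a cause
purview that $v$ does not read. So the support consists of in-neighbours and
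out-neighbours of $v$.

Each unit therefore lies in at most $2\Delta$ supports, and there are at most
$n4^\Delta$ relations, self-relations included. Moreover
$\phid\le\phic(\{v\})\le\log(1+2\kappa)\le3\kappa$, and by~\eqref{eq:rel} no relation has
a larger value. By~\eqref{eq:small}, $\Phi\le3\kappa n(1+4^\Delta)\le\delta n$.

(ii) The word has at least $2^{(1-\delta/2)k(N-2)}$ spellings, and all are distinctions.
Their supports are nonempty sets of units in state $1$. So some unit lies in the supports
of $F\ge2^{(1-\delta/2)(n-2k)}/n$ of them. Any two or more of these form a relation,
and~\eqref{eq:rel} gives
\[
  \Phi\ge(2^F-F-1)\,\frac{2^{-n}\log\rho}{n}.
\]
This exceeds $2^{2^{(1-\delta)n}}$ once $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Take the automaton of Lemma~\ref{lem:automaton} and add a state $\circ$. At every
position $t$ list the following moves, whose tests involve only $t$ and $t+1$. Here $a'$
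ranges over $\Sigma$.
\begin{itemize}
\item For each transition $(q,a,q')$, a move from $q$ to $q'$ with test $(a',a)$ and,
if $q$ is initial, a move from $\bot$ to $q'$ with test $(\square,a)$. Both have the score
of the transition.
\item For each final state $q$, a move from $q$ to $\bot$ with test $(a',\square)$ and
score $0$.
\item For each letter $a$, a move from $\circ$ to $\circ$ with test $(a',a)$ and
score $0$.
\end{itemize}
The resulting complexes are the rings of a single rule, computable from $j$. Only the
scores depend on $j$, so the cell and the wiring do not. This proves~(i).

A closed word has a run of score $0$ through $\circ$. The runs on an open word correspond
to the accepting runs of the automaton, with the same scores. If $\cC$ does not halt on
$j$ within $N$ steps, no open word contains a transcript. Then
Lemma~\ref{lem:automaton}(i) and Lemma~\ref{lem:gap}(i) give~(ii).

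Suppose $\cC$ halts on $j$, with transcript $u$. Let $L$ be the even member of
$\{N-2,N-1\}$, and put $r=\lfloor L/(|u|+1)\rfloor$. Pad $(u\#)^r$ to length $L$ with
letters $\#$. All runs on this word have score at most $-r$, and $n\rho^{-r}\to0$ as
$N\to\infty$. Lemma~\ref{lem:gap}(ii) gives~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Satisfiability is NP-complete for formulas in conjunctive normal form with three distinct
variables in each clause and each variable in at most four clauses~\cite{tovey}. Take such
a formula, with variables $1,\dots,L$, and put $N=L+1$. Let
$\Sigma=\{\mathrm{true},\mathrm{false}\}$ and $Q=\{\mathrm{clear},\mathrm{fault}\}$. All
scores are $0$. The moves at $t$ are the following, with one copy for each admissible way
of completing the test at $t$ and $t+1$.
\begin{itemize}
\item From $\bot$ to clear if $t=0$, and from $\bot$ to fault if $t\ne0$.
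\item From clear to clear, and from fault to fault.
\item For each clause whose least variable is $t$, a move from clear to fault whose test
prescribes the three values that falsify the clause.
\item From fault to $\bot$; and, if $t\ne L$, from clear to $\bot$.
\end{itemize}
Repeat moves so that all lists have the same length. Then $D$ is an absolute constant and
$B=0$. So the complex has bounded degree, its probabilities come from a fixed finite set,
and it can be written down in polynomial time. By adding unused variables we may assume
that $L$ is even and $N\ge N_0$.

A closed word has a run that stays in clear. So does an open word that starts at $1$ and
ends before $L$. An open word that starts elsewhere has a run that stays in fault. The
remaining words occupy exactly $1,\dots,L$, and are truth assignments. A run on one of them
must pass from clear to fault, which is possible exactly when a clause is falsified. By
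Lemma~\ref{lem:gap}, $\Phi\le\delta n$ if the formula is unsatisfiable, and
$\Phi\ge2^{2^{(1-\delta)n}}$ if it is satisfiable.
\end{proof}

\section{Method: the reach of computation and of proof}
\label{sec:method}

Mayeux~\cite{mayeux} contrasts two ways of studying a family: evaluating its small
members, and proving a statement about all sizes. Our theorems set a limit to each.

\begin{corollary}
\label{cor:limits}
Let $\Pi(j,N)$ be the statement that the ring of size $N$ in Theorem~\ref{thm:exclusion}
is a complex or, alternatively, that the ring of size $N$ in Theorem~\ref{thm:growth} has
$\Phi\le\delta n$, in both cases in the all-ones state.
\begin{enumerate}
\item[(i)] No computable function of $j$ bounds the least $N$ at which $\Pi(j,N)$ fails,
for all $j$ for which there is one.
\item[(ii)] Consider a formal system whose theorems can be enumerated by an algorithm and
which proves no false statement of the form ``$\Pi(j,N)$ for all $N\ge3$''. Then infinitely
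many true statements of this form are unprovable in it.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\Pi(j,N)$ fails for some $N$ exactly when $\cC$ halts on $j$, and failure at
$N$ implies halting within $N$ steps. A computable bound would therefore decide halting.
For~(ii), the set of $j$ for which the statement is true is the complement of the halting
set, and is not recursively enumerable. The provable instances form a recursively enumerable
subset of it, which must omit infinitely many elements.
\end{proof}

Part~(ii) applies to ZFC and to Lean, assuming that they are sound for these statements.
Particular families can of course still be analysed, as~\cite{mayeux} shows. But any method
guaranteed to infer exclusion, or the growth of $\Phi$, from a rule must assume more than
locality and translation symmetry. For growth it must assume more than a fixed wiring, weak
coupling and exclusion as well.

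The scope of the results is as follows. They concern the all-ones state at a fixed grain,
and do not consider competitors made of macro units. The rings are invariant under rotation
by a cell, and a cell contains many kinds of unit, whereas the cycle of~\cite{mayeux} has one
kind. The constructions use exact equalities between probabilities, and we claim no stability
under perturbation. The proofs are conventional and have not been checked in a proof
assistant. We do not know whether the two questions remain undecidable for deterministic
rules, or for rules with a single kind of unit and an arbitrary finite range.

\end{document}
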